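\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{remark}{Remark}
\newtheorem{definition}{Definition}

\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\T}{\mathbb{T}}
\newcommand{\eps}{\varepsilon}
\newcommand{\relu}{\mathrm{ReLU}}
\newcommand{\clip}{\mathrm{clip}}
\newcommand{\lift}[1]{\langle #1\rangle}

\title{A Note on the Price of Composable Layerwise Approximate Verification for ReLU Networks}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Zamir showed that every ReLU network has \emph{some} functionally equivalent network whose output can be steered
by a prover who errs by at most $\delta$ in each layer. We ask when ``some'' can be improved to ``every'',
among networks whose accepted activations stay in a fixed range.
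If biases are allowed, it cannot. Every network of depth $k$ and width $n$, with inputs and outputs in the unit cube,
has an exactly equivalent network on that cube with the following property: for all $\delta$ below an absolute constant,
each accepted output is within $O(\delta)$ of the true output on an input within $O(\delta)$ of the given one.
The constants are absolute. The size grows from $O(kn^2)$ to $k^2n^2$ times a polylogarithmic factor, and we prove that
this is optimal up to such a factor when $\log n\le k\le 2^n$.
Without biases the answer is the opposite: in dimension large enough in terms of the precision, every network computing
the maximum, of any width and depth, can be steered on every input to every value in $[-1,1]$.
\end{abstract}

\section{Introduction}

A recent note of Zamir~\cite{Zam26} examines the simplest way to verify neural inference without fixing the arithmetic
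bit by bit: the prover supplies all intermediate vectors, and the verifier checks each layer up to a tolerance $\delta$.
The question grew out of approximate sum-check~\cite{BDGIKT25} (see also~\cite{HX26}), and local tolerances are also
the basis of the TAO system~\cite{TAO26}. Zamir adds to an arbitrary network a channel that is zero in exact inference
and amplifies any error put into it. The new network computes the same function, so it passes all black-box audits,
but a prover can make it output anything in a prescribed range.

This leaves open whether the flaw belongs to the network or to the function. Are there functions for which
\emph{every} network can be steered? Or can any network, including a sabotaged one, be rewritten so that layerwise
checks compose? The question has content only at a fixed precision, since multiplying all activations by a large
number makes any absolute tolerance negligible. We therefore require the activations of accepted transcripts to stay
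in a bounded range.

Our main result is that a rewriting always exists, provided that neurons may have biases (Theorem~\ref{thm:compile}).
Its input is a ReLU network with arbitrary real weights that maps the unit cube into a unit cube. Its output is a ReLU
network with bounded weights and activations that computes exactly the same function on the cube. For every small
$\delta$, all the errors of a prover together amount to moving the input by $O(\delta)$ and the output by $O(\delta)$.
This is mixed forward-backward stability in the sense of numerical analysis~\cite{Hig02}, with constants independent
of the depth, width, weights and dimension. Error analyses of a given network (e.g.,~\cite{Mur26}) must depend on its
weights, as Zamir's example shows. The guarantee here depends only on the function.

We then show that little in this statement can be improved (Theorem~\ref{thm:lower}). The error is optimal up to a
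constant. The size grows by a factor of about $k$, the original depth, and there are $1$-Lipschitz functions for which
every substantially smaller network accepts outputs with constant error. A logarithmic factor in depth is needed already
for $k=3$. Finally, biases are needed. The networks in~\cite{Zam26} have none, and for such networks Zamir's steering
conclusion holds for \emph{all} bounded-range networks that compute the maximum of sufficiently many numbers.

The construction follows von Neumann's plan of computing on encoded values and restoring them after each
step~\cite{vN56}. A number $z$ is encoded by the sequence $2^jz \bmod 1$. This encoding, its carry-free addition, and
the correction of coarse digits from finer ones are known from the continuous-valued number system of Sa\`ed, Ahmadi and
Jullien~\cite{SAJ02}; see also the analog codes of~\cite{CW98}. Zlokapa et al.~\cite{ZTM24} use a related code to compute
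Boolean functions with randomly faulty neurons. For adversarial errors, the closest technique we know is bit extraction
followed by averaging over nearby points, used in reductions to Nash equilibrium~\cite{DGP09,Rub18}. It approximates a
Lipschitz function to an accuracy fixed in advance. We need exact equality on a continuum of inputs, at all tolerances
at once, so we never round. The main work is to apply ReLU to an encoded number whose sign cannot be determined, a
difficulty familiar from metastability-containing circuits~\cite{FFL18}, and to multiply it by a real weight at nearly
linear cost. The size lower bound combines the bit-extraction networks of~\cite{BMM98} with the principle that noise
limits the capacity of a network (cf.~\cite{MO98}).

\section{Model: layerwise checks at fixed precision}

A network $F$ of depth $k\ge2$ consists of matrices $A_1,\dots,A_k$ and bias vectors $b_1,\dots,b_k$. Its layers are
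\[
f_i(y):=\relu(A_iy+b_i)\quad(i<k),\qquad f_k(y):=A_ky+b_k,
\]
and $F:=f_k\circ\dots\circ f_1$. The \emph{width} is the largest dimension of a layer, including the input and output.
The \emph{size} is the number of neurons plus the number of nonzero matrix entries. \emph{Weight bound} $g$ means that
all entries of all $A_i$ and $b_i$ lie in $[-g,g]$. Inputs range over the cube $[-1,1]^d$, and two networks are
\emph{equivalent} if they agree on it. Lipschitz constants refer to $\ell_\infty$, and logarithms are in base two.

\begin{definition}[Consistency~\cite{Zam26} and range]
A transcript $(\widehat y_0,\dots,\widehat y_k)$ is \emph{$\delta$-consistent} on input $x$ if $\widehat y_0=x$ and
\[
\|\widehat y_i-f_i(\widehat y_{i-1})\|_\infty\le\delta\qquad(i=1,\dots,k).
\]
We then call $\widehat y_k$ a \emph{$\delta$-accepted output} on $x$.
The network has \emph{range $B$ at tolerance $\delta$} if every $\delta$-consistent transcript on every input in the cube
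satisfies $\|\widehat y_i\|_\infty\le B$ for $1\le i<k$.
\end{definition}

\noindent
The range condition says that an implementation with accuracy $\delta$ and largest value $B$ never overflows.
It excludes no function. By the homogeneity of ReLU, the hidden layers of any network can be scaled down, and the last
layer scaled up, until the network has any prescribed range $B\ge2\delta$. Note also that a consistent prefix of a
transcript can always be completed by exact evaluation.

\section{Construction: exact equivalence, stable approximate outputs}

\begin{theorem}[Every network has a composable equivalent]\label{thm:compile}
There is an absolute constant $C$ with the following property. Let $F$ be a network of depth $k$, width $n\ge2$ and
weight bound $g\ge1$, with $\|F(x)\|_\infty\le1$ on the cube, and put $L:=\log(nkg)$. Then there is a network $F'$
(with biases) of depth at most $CkL$, size at most $Ck^2n^2L^5$, fan-in at most $C$ and weight bound $C$ such that:
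\begin{enumerate}
\item \textbf{(Exact equivalence)} $F'(x)=F(x)$ for every $x$ in the cube.
\item \textbf{(Composition)} For every $0\le\delta\le1/C$, the network $F'$ has range $C$ at tolerance $\delta$.
Moreover, if $\widehat y$ is a $\delta$-accepted output of $F'$ on an input $x$ in the cube, then some $x'$ in the cube satisfies
\[
\|x'-x\|_\infty\le C\delta\qquad\text{and}\qquad\|\widehat y-F(x')\|_\infty\le C\delta .
\]
\end{enumerate}
In particular, if the function $F$ is $\Lambda$-Lipschitz on the cube, then $\|\widehat y-F(x)\|_\infty\le C(1+\Lambda)\delta$.
\end{theorem}

The first item is the case $\delta=0$ of the second. Throughout this section, implied constants are absolute and
$\eps\ge0$ is below a sufficiently small absolute constant.

\paragraph{Circuits on the circle.}
Let $\T:=\R/\Z$. For $\theta\in\T$ let $\lift{\theta}\in(-\frac12,\frac12]$ be its representative; the distance between
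$\alpha$ and $\beta$ is $|\lift{\alpha-\beta}|$. We describe $F'$ as a circuit whose wires carry elements of $\R$ or $\T$.
A \emph{gate} is a continuous piecewise linear map from a compact, not necessarily convex, polyhedron in
$\R^a\times\T^b$ to $\R$ or $\T$. We use a fixed finite list of gates, introduced as needed, together with constants
in $\T$ and the scalings $u\mapsto\lambda u$ on $[-1,1]$ for $\lambda\in[0,1]$. Gates are arranged in levels, and each
reads only the preceding level.

An \emph{$\eps$-run} places a point of the cube on the input wires, and gives each gate $h$ a value within $\eps$ of $h$
applied to the values of its arguments, whenever these lie in the domain of $h$. A circuit is \emph{$\eps$-safe} if in
every $\eps$-run they always do.

\begin{lemma}\label{lem:real}
There is an absolute constant $C_0$ such that every circuit with real inputs and outputs, $D$ levels and $S$ gates
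can be turned into a network of depth $O(D)$, size $O(S)$, and fan-in and weight bound $O(1)$, with the following property.
If $\delta\le1/C_0$ and the circuit is $C_0\delta$-safe, then the network has range $C_0$ at tolerance $\delta$, and each
$\delta$-accepted output is the output of a $C_0\delta$-run on the same input.
\end{lemma}

\begin{proof}
Let $P$ map $\T$ at constant speed once around the boundary of the square $[-1,1]^2$. The corners of the concentric
squares of radii $\frac12$, $1$ and $2$ divide the annulus $\mathcal A:=\{p\in\R^2:\frac12\le\|p\|_\infty\le2\}$ into eight
trapezoids. Cut each into two triangles, send each corner to the corresponding corner of the middle square, and
interpolate linearly. This retracts $\mathcal A$ onto $P(\T)$. Composing with $P^{-1}$ gives a continuous piecewise linear map
$\pi:\mathcal A\to\T$ with $\pi\circ P=\mathrm{id}$. We store a $\T$-valued wire as a point $p\in\mathcal A$, and
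define its value to be $\pi(p)$. Each real coordinate $u$ produced by a gate is stored as the difference of the two
neurons $\relu(u)$ and $\relu(-u)$.

A gate $h$ becomes the map $\widetilde h:=P\circ h\circ\pi$, where $P$ and $\pi$ are omitted on real wires. This is a
continuous piecewise linear map on a compact polyhedron in Euclidean space. To extend it to the whole space, triangulate
a large cube so that the domain is a subcomplex on whose simplices $\widetilde h$ is affine, assign $0$ to the other
vertices, interpolate, and use $0$ outside the cube. Every continuous piecewise linear function on $\R^m$ with finitely
many pieces is computed by a ReLU network~\cite[Theorem~2.1]{ABMM18}. Fix one such block for each gate on the list.
Constants and scalings have evident blocks with bounded weights. Pad all blocks to the same depth and substitute them
into the circuit. The final linear layer takes the differences that store the outputs.

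The blocks have bounded size and weights. So when the stored arguments of a block lie in the domain of $\widetilde h$,
its activations are $O(1)$, and errors of size $\delta$ inside it move its stored output by $O(\delta)$. For small
$\delta$, a point within $O(\delta)$ of $P(\theta)$ lies in $\mathcal A$ and has value within $O(\delta)$ of $\theta$.
The lemma follows by induction on the level, with safety keeping the arguments in the domains.
\end{proof}

\paragraph{Registers.}
A \emph{register of length $N$} is a tuple of $\T$-valued wires $(\theta_0,\dots,\theta_N)$, called its digits.
It is \emph{$\eta$-accurate} for $z\in\T$ if each $\theta_j$ is within $\eta$ of $2^jz$. In an $\eps$-run, we say that it
\emph{holds} $z$ if it is $7\eps$-accurate for $z$. It holds a real number if it holds that number modulo $1$.
The next lemma converts accumulated errors in the digits into an exponentially small change of $z$.

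\begin{lemma}[Restoration]\label{lem:restore}
Let $K\ge1$ and $r:=\lceil\log(3K)\rceil$. There is a circuit with $r$ levels of $N+1$ gates that, whenever
$(K+r)\eps\le\frac1{12}$, turns a register of length $N$ that is $K\eps$-accurate for $z$ into one that holds some $z'$
within $(K+r)\eps2^{-N}$ of $z$.
\end{lemma}

\begin{proof}
Each level copies $\theta_N$ and, for $j<N$, replaces $\theta_j$ by $\theta_j+\frac12\lift{\theta_{j+1}-2\theta_j}$.
The domain of this gate is given by $|\lift{\theta_{j+1}-2\theta_j}|\le\frac14$.
Write $\theta_j=2^jz+e_j$ with real $e_j$, and put $d_j:=e_{j+1}-2e_j$ for $j<N$ and $d_N:=0$.
As long as all $|e_j|\le\frac1{12}$, the gates are within their domains, and one level with errors $|\nu_j|\le\eps$ gives
\[
e_j'=\tfrac12e_{j+1}+\nu_j,\qquad d_j'=\tfrac12d_{j+1}+\nu_{j+1}-2\nu_j\quad(j<N),\qquad e_N'=e_N+\nu_N .
\]
Hence $|e_j|\le(K+r)\eps$ throughout, and at the end $|d_j|\le3K\eps2^{-r}+6\eps\le7\eps$.
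With the final values of $e_j$ and $d_j$, put $z':=z+2^{-N}e_N$. Then
\[
\theta_j-2^jz'=e_j-2^{j-N}e_N=-\sum_{i=j}^{N-1}2^{j-i-1}d_i ,
\]
which has absolute value at most $7\eps$.
\end{proof}

Each arithmetic operation below ends with a restoration for an absolute constant $K$. Its output therefore again
holds a number, and the constants do not grow when operations are chained.

\smallskip
\noindent\textbf{Addition.}
Suppose two registers of length $N$ hold $z$ and $z'$, and let $c,c'\in\{0,\pm1\}$. Combining them digit by digit gives a
register that is $15\eps$-accurate for $cz+c'z'$. After restoration it holds $cz+c'z'+O(\eps2^{-N})$.
This takes $O(1)$ levels.

\smallskip
\noindent\textbf{Lengthening.}
Suppose a register of length $N$ holds $z$. Copy it and append the digit $2\theta_N$. The result is $15\eps$-accurate for
$z$, and we restore it. Repeating this $t$ times takes $O(t)$ levels and gives a register of length $N+t$. The changes in
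the number held are bounded by a geometric series, so the new register holds $z+O(\eps2^{-N})$, uniformly in $t$.

\smallskip
\noindent\textbf{Waiting.}
To carry a register that holds $z$ across $t$ levels, lengthen it as often as fits, copy it across the remaining $O(1)$
levels, and discard the new digits. This uses $O(N+t)$ gates per level, and the result is $O(\eps)$-accurate for the
original $z$, uniformly in $t$.

\paragraph{The activation.}
No continuous circuit decides the sign of $z$ on all inputs. We compute a wire that never indicates the wrong sign,
and that is undecided only when $z$ is so small that ReLU can be applied to each digit separately.

\begin{lemma}\label{lem:relu}
Let $N\ge2$ be a power of two. There is a circuit with $O(\log N)$ levels of $O(N)$ gates that turns a register of length
$N$ holding $z\in[-\frac18,\frac18]$ into one holding $\relu(z)+O(\eps2^{-N})$.
\end{lemma}

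\begin{proof}
For each dyadic interval $[a,b]\subseteq[0,N]$ of length at least one, we compute a real wire $s_{a,b}$ with
$|s_{a,b}|\le1+\eps$. It will satisfy the following, where $t:=\lift{2^az}$:
\begin{equation}\label{eq:sign}
\text{if }0\le t\le\tfrac18\text{ then }s_{a,b}\ge-\eps,\quad
\text{and if also }2^{b-a}t\ge\tfrac18\text{ then }s_{a,b}\ge1-\eps .
\end{equation}
The same will hold with $(t,s_{a,b})$ replaced by $(-t,-s_{a,b})$. As the gates are odd functions, it suffices to
check~\eqref{eq:sign}.

Let $\varphi:\T\to[-1,1]$ be odd, equal to $0$ on $[0,\frac1{64}]$ and at $\frac12$, equal to $1$ on
$[\frac1{32},\frac14]$, and linear in between. The wire $s_{a,a+1}$ is computed by the gate $\varphi(\theta_a)$, and
satisfies~\eqref{eq:sign} because $7\eps\le\frac1{64}$.
Let $\psi$ be odd, equal to $0$ on $[0,\frac13]$, equal to $1$ on $[\frac23,\infty)$, and linear in between.
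If $b$ is the midpoint of $[a,c]$, compute $s_{a,c}$ by the gate $\psi(2s_{a,b}+s_{b,c})$, with domain $[-2,2]^2$.
Let $0\le t\le\frac18$. If $2^{b-a}t\ge\frac18$, the argument of $\psi$ is at least $2(1-\eps)-(1+\eps)\ge\frac23$.
Otherwise $\lift{2^bz}=2^{b-a}t\in[0,\frac18)$, so~\eqref{eq:sign} applies to both halves. The argument is then at least
$-3\eps\ge-\frac13$, and it is at least $1-3\eps\ge\frac23$ if $2^{c-a}t\ge\frac18$. This proves~\eqref{eq:sign}.

Let the register wait until $s:=s_{0,N}$ is available. Then apply to each digit the gate
\[
(\theta,s)\ \longmapsto\
\begin{cases}
\theta & \text{if }\frac23\le s\le2,\\
0 & \text{if }-2\le s\le-\frac23,\\
\text{the point of }I_s\text{ nearest to }\lift\theta\text{, modulo }1 & \text{if }|s|\le\frac23\text{ and }|\lift\theta|\le\frac14,
\end{cases}
\]
where $I_s:=[-\relu(s-\frac13),\,s+\frac23]$. The cases agree at $s=\pm\frac23$, so the gate is continuous.

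If $s\ge\frac23$ then $z>0$, and if $s\le-\frac23$ then $z<0$. In both cases digit $j$ becomes $2^j\relu(z)+O(\eps)$.
If $|s|<\frac23$, then $|2^Nz|<\frac18$. So $\lift{\theta_j}=2^jz+O(\eps)$ as real numbers, and the gate is within its domain.
If $z>0$, then $s\ge-\eps$ and $I_s\supseteq[0,\frac18]$. If $z\le0$, then $s\le\eps$ and the left endpoint of $I_s$ is $0$.
Either way, the point of $I_s$ nearest to $2^jz$ is $2^j\relu(z)$. Since projection onto an interval is $1$-Lipschitz,
the new register is $O(\eps)$-accurate for $\relu(z)$ in all cases. We finish by restoring it.
\end{proof}

\paragraph{Multiplication by a weight.}
Up to a small remainder, the digits of $wz$ are a convolution of the digits of $z$ with the bits of $w$.
To compute it over $\T$ we use the division-free form of the Sch\"onhage--Strassen and Nussbaumer
recursion~\cite{SS71,Nus80}, which we recall in order to track its depth. An \emph{addition circuit} has gates
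$(u,v)\mapsto cu+c'v$ with $c,c'\in\{0,\pm1\}$. It computes multiplication by an integer matrix, and does so over any abelian group.

\begin{lemma}\label{lem:fft}
For each power of two $M\ge2$ there is an integer $e(M)\ge0$ with the following property. If the absolute values of the
coefficients of $a\in\Z[X]/(X^M+1)$ sum to at most $J\ge2$, then $u\mapsto2^{e(M)}au$ is computed by an addition circuit of
size $O(M\log M\log(MJ))$ and depth $O(\log(MJ))$.
\end{lemma}

\begin{proof}
For $M\le4$, use repeated doubling and addition, with $e(M)=0$. Otherwise write $M=pq$ with $q\in\{p,2p\}$. Regard $a$ and $u$
as polynomials of degree less than $q$ in $Y=X^p$, whose coefficients have degree less than $p$ in $X$. Their product is
recovered with $O(M)$ additions from their product in $\mathcal R[Y]/(Y^q+1)$, where $\mathcal R:=\Z[X]/(X^{2p}+1)$.

The element $\omega:=X^{2p/q}$ of $\mathcal R$ satisfies $\omega^q=-1$, and multiplication by it permutes coefficients up to sign.
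So the fast Fourier transform evaluates $u$ at the $q$ odd powers of $\omega$ with $O(M\log M)$ additions in depth $O(\log M)$.
The values of $a$ at these points are fixed elements of $\mathcal R$ that obey the same bound $J$. Multiply by them
recursively, and apply the inverse transform without its division by $q$. Thus $e(M)=e(2p)+\log q$.

At stage $i$ of the recursion, the subproblems have total length $2^iM$, and each has length $M_i$ with
$\log M_i\le2^{-i}\log M+2$. There are at most $\log\log M+O(1)$ stages. Each costs $O(M\log M)$ additions, and their depths sum to
$O(\log M)$. The $O(M\log M)$ base cases each have size and depth $O(\log J)$.
\end{proof}

The circuit of Lemma~\ref{lem:fft} may amplify errors by a power of $M$. We prevent this by running it on short registers.

\begin{lemma}\label{lem:mult}
Let $N\ge2$ be a power of two and let $w$ be real with $|w|<1$. There is a circuit with $O(\log N)$ levels of
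$O(N\log^3N)$ gates that turns a register of length $N$ holding $z\in[-\frac18,\frac18]$ into one holding $wz+O(\eps2^{-N})$.
The number of levels does not depend on $w$.
\end{lemma}

\begin{proof}
A final addition step can change the sign, so let $w\ge0$. Write $w=\sum_{i=1}^Nw_i2^{-i}+\rho$ with $w_i\in\{0,1\}$ and
$0\le\rho<2^{-N}$. Apply Lemma~\ref{lem:fft} with $M=4N$, $J=N$ and $a=\sum_iw_iX^i$, and put $e:=e(M)$. By inserting copy gates,
arrange the addition circuit in exactly $D=O(\log N)$ levels of $O(N\log^2N)$ gates, with $D$ independent of $w$.

Lengthen the register $D$ times. It now holds a real number $z'=z+O(\eps2^{-N})$. For $\ell\in\Z$ put
$\alpha_\ell:=2^\ell z'\bmod1$. For $0\le\ell\le N+D$, the digit $\theta_\ell$ gives $\alpha_\ell$ within $O(\eps)$.
For $\ell<0$ we obtain $\alpha_\ell$ within $O(\eps)$ using three gates: take $\lift{\theta_0}$ on the domain
$|\lift{\theta_0}|\le\frac14$, scale by $2^\ell$, and reduce modulo $1$.
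Let
\[
u:=\sum_{\ell=0}^{2N-1}\alpha_{\ell-N-e}X^\ell .
\]
The product $au$ has degree less than $M$. For $0\le j\le N$, the coefficient of $X^{N+j}$ in $2^eau$ is
\begin{equation}\label{eq:conv}
2^e\sum_{i=1}^Nw_i\,\alpha_{j-i-e}=2^j(w-\rho)z'\pmod 1 .
\end{equation}

For each coefficient $\alpha_\ell$ of $u$, our approximations to $(\alpha_\ell,\dots,\alpha_{\ell+D})$ form a register of
length $D$ that is $O(\eps)$-accurate for $\alpha_\ell$. Restore these registers, and evaluate the addition circuit on them
using the addition operation above. The numbers held are initially off by $O(\eps2^{-D})$. Each of the $D$ levels at most
doubles the error and adds $O(\eps2^{-D})$, so at the end they are off by $O(\eps)$. The zeroth digits of the output
registers therefore give the quantities~\eqref{eq:conv} within $O(\eps)$.

Meanwhile, let the register for $z'$ wait. As $2^j\rho\in[0,1]$, its zeroth digit yields $2^j\rho z'\bmod1$ within $O(\eps)$, by the
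same three gates as before. Adding this to~\eqref{eq:conv} for each $j$ gives a register of length $N$ that is
$O(\eps)$-accurate for $wz'$. Restoring it completes the proof.
\end{proof}

\paragraph{Proof of Theorem~\ref{thm:compile}.}
\emph{Normalization.}
Let $\clip(t):=\relu(t+1)-\relu(t-1)-1$, applied coordinatewise, and replace $F$ by $F\circ\clip$. This network has depth
$k+1$, width at most $2n$ and weight bound $(n+1)g$. We reuse the letters $k,n,g$ for these parameters, which changes the
claimed bounds only by constants. Now $\|F\|_\infty\le1$ on all of $\R^d$. It suffices to find $x'\in\R^d$, since $\clip(x')$
has the same image and is no farther from $x$.

Let $\Gamma$ be the least power of two with $\Gamma\ge(n+1)g$, and put $m:=k\log\Gamma$. If $y_i$ denotes layer $i$ of exact
inference, then the scaled vectors $z_i:=y_i/(32\Gamma^i)$ are computed by the network with matrices $A_i/\Gamma$ and biases
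$b_i/(32\Gamma^i)$. Its rows have $\ell_1$ norm at most $n/(n+1)$, and its biases are at most $1/(32(n+1))$ in absolute value.
So for inputs in $[-2,2]^d$, all its activations, products and partial sums lie in $[-\frac1{16},\frac1{16}]$.
Let $N$ be the least power of two with $N\ge m+\log(kn)$. Then $N=O(kL)$.

\smallskip
\emph{Encoding.}
For each input coordinate $x_t$, the gate $x_t\mapsto x_t/32\bmod1$ gives a register of length $0$ that holds $x_t/32$.
Lengthen it $N$ times. It now holds $x'_t/32$ for some real $x'_t=x_t+O(\eps)$. This defines $x'$, which lies in $[-2,2]^d$.

\smallskip
\emph{Simulation.}
Evaluate the scaled network on registers of length $N$. For each neuron, multiply the incoming registers by their weights
using Lemma~\ref{lem:mult}, and create a register for the bias from constant gates. Add the results in a complete binary
tree, padded with zeros. In hidden layers, then apply Lemma~\ref{lem:relu}.

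Each neuron takes $O(n)$ operations, each with error $O(\eps2^{-N})$, and the scaled layers do not expand $\ell_\infty$ distances.
By induction, every number held differs from its exact value on input $x'$ by
\[
O(kn\,\eps2^{-N})=O(\eps2^{-m}).
\]
In particular, these numbers stay in $[-\frac18,\frac18]$, as the two lemmas require.

\smallskip
\emph{Decoding.}
We have $2^mz_k=F(x')/32$. So digit $m$ of each output register is within $O(\eps)$ of the corresponding coordinate of
$F(x')/32$, which lies in $[-\frac1{32},\frac1{32}]$. The gate $\theta\mapsto32\lift\theta$, on the domain
$|\lift\theta|\le\frac14$, returns that coordinate of $F(x')$ within $O(\eps)$.

All gates were used within their domains, so the circuit is $\eps$-safe, and it does not depend on $\eps$. It has
$O(N+k\log(nN))=O(kL)$ levels, each with $O(n^2N\log^3N)=O(kn^2L^4)$ gates. Lemma~\ref{lem:real} with $\eps=C_0\delta$
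gives the theorem.
\hfill$\square$

\begin{remark}[Floating-point tolerances]
The usual floating-point check allows an error of $\delta(|b|+\sum_j|w_j||\widehat y_j|)$ in a sum $b+\sum_jw_j\widehat y_j$
\cite{Hig02,TAO26}. The weights, fan-in and activations of $F'$ are bounded, so by induction on the layer, a transcript that
passes these checks is $O(\delta)$-consistent. Theorem~\ref{thm:compile} thus holds for them as well, with a larger constant.
\end{remark}

\section{Lower bounds: when every equivalent network can be steered}

The following statements place no bound on the weights or the fan-in of the network $H$.

\begin{theorem}[Limits of composability]\label{thm:lower}
Let $0<\delta\le1\le B$ and $Q:=2B/\delta$. In each item, $H$ denotes a network with range $B$ at tolerance $\delta$.
\begin{enumerate}
\item \textbf{(Error)} If $x,x'\in[-\frac12,\frac12]^d$ and $\|x-x'\|_\infty\le1/Q$, then every vector within $\delta$ of $H(x')$
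is a $\delta$-accepted output of $H$ on $x$.
\item \textbf{(Size)} Let $n,k\ge2$ be powers of two with $\log n\le k\le2^n$. There is a network $F$ of width $O(n)$, depth $O(k)$
and weight bound $O(1)$, computing a $1$-Lipschitz function from the cube to $[0,1]$, with the following property.
Every $H$ equivalent to $F$ and of size at most
\[
\frac{c\,k^2n^2}{\log(knQ)}
\]
has, on some input, a $\delta$-accepted output at distance at least $\frac18$ from the true one. Here $c>0$ is absolute.
\item \textbf{(Depth)} Suppose that $H$ has depth $k$ and one output, that $H(0)=0$, and that $H(\mathbf e_j/2)\ge\frac12$ for all $d$
standard basis vectors $\mathbf e_j$. Then on every input $x$, every number within $d/Q^{k-1}$ of $H(x)$ is $\delta$-accepted.
\item \textbf{(Biases)} Suppose that all biases of $H$ are zero, that $H(x)=\max_jx_j$ on the cube, and that $d\ge2Q^{Q+1}$.
Then on every input in the cube, every number in $[-1,1]$ is $\delta$-accepted.
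\end{enumerate}
\end{theorem}

\paragraph{Proof of Theorem~\ref{thm:lower}.}
Call a hidden neuron of $H$ \emph{live} if its pre-activation is positive in some $(\delta/2)$-consistent transcript on an input
in $[-\frac12,\frac12]^d$. Let $w$ and $b$ be the weight vector and bias of a live neuron, and take such a transcript.
In the first layer, moving the input by $\frac12\operatorname{sign}(w)$ raises the pre-activation by $\frac12\|w\|_1$.
In a later layer, moving the preceding vector by $\frac\delta2\operatorname{sign}(w)$ raises it by $\frac\delta2\|w\|_1$.
Continuing by exact evaluation gives a $\delta$-consistent transcript on an input in the cube. The range condition therefore gives
\begin{equation}\label{eq:live}
\|w\|_1\le2B\ \text{ in the first layer},\qquad\|w\|_1\le Q\ \text{ in every hidden layer},\qquad|b|\le(Q+1)B .
\end{equation}
The last bound holds because the original pre-activation lies in $(0,B]$ and the inputs of the neuron lie in $[-B,B]$.

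\smallskip
\emph{Error.}
By~\eqref{eq:live}, a live first-layer neuron differs by at most $2B/Q=\delta$ between $x$ and $x'$. The other first-layer neurons
vanish at both points. So on input $x$ the prover may send the exact hidden layers for $x'$, and then add any error of size $\delta$
to the output.

\smallskip
\emph{Size.}
Let $d:=2\log(nk)$, and identify $\{\pm1\}^d$ with the set of addresses $(i,j,\ell,m)\in[n]^2\times[k]^2$, using one block of
coordinates for each field. For a table $T:\{\pm1\}^d\to\{0,1\}$ put
\[
h(x):=\relu\Big(\min_t|x_t|-\tfrac14\Big),\qquad F_T(x):=T(\operatorname{sign}x)\,h(x).
\]
As $h$ is $1$-Lipschitz and vanishes near the coordinate hyperplanes, $F_T$ is well defined and $1$-Lipschitz.

We first compute $F_T$ by a small network. It computes the values $\min(1,\relu(\pm4x_t))$ and carries them forward.
Suppose for the moment that all $|x_t|\ge\frac14$. Then the Hamming distance between a field of the address and any fixed value is a
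sum of some of these neurons. Denote these distances by $\mu^1_i,\mu^2_j,\mu^3_\ell,\mu^4_m$. Define
\[
w_{ij\ell}:=\sum_{m=1}^k2\,T(i,j,\ell,m)\,3^{-m},\qquad r_i:=\relu(1-\mu^1_i),\qquad
p_{j\ell}:=\relu\Big(\sum_iw_{ij\ell}\,r_i-\mu^2_j-\mu^3_\ell\Big).
\]
Since $0\le w_{ij\ell}<1$, the sum $v_0:=\sum_{j,\ell}p_{j\ell}$ is the addressed weight. It can be accumulated over $O(k)$ layers of
width $O(n)$, treating one $\ell$ at a time. Another $O(k)$ layers extract its bits:
\[
\beta_m:=\relu(3v_{m-1}-1)-\relu(3v_{m-1}-2),\qquad v_m:=\relu(3v_{m-1}-2\beta_m).
\]
Then $G:=\sum_m\relu(\beta_m-\mu^4_m)$ equals $T(\operatorname{sign}x)$. On all remaining inputs, $G\ge0$ and $h=0$.
Hence $F_T=\min(G,h)$ on the cube. Since $d\le4\min(n,k)$, the function $h$ can be computed alongside by a running minimum.
The network has width $O(n)$, depth $O(k)$ and weight bound $O(1)$.

Now suppose that $H$ is equivalent to $F_T$, has size at most $S$, and has all $\delta$-accepted outputs at distance less than $\frac18$
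from the truth. Perturbing the last hidden layer shows that the output weights have $\ell_1$ norm at most $1/(8\delta)$. So the
output neuron also satisfies $\|w\|_1\le Q$ and $|b|\le(Q+1)B$. Form $H^*$ by replacing each hidden neuron that is not live by zero, and
rounding all remaining weights and biases toward zero to multiples of $1/(Q(S+1))$.

On an input in $[-\frac12,\frac12]^d$, the exact transcript of $H^*$ is $(\delta/2)$-consistent for $H$. Indeed, if this holds up to some
layer, then the entries of that layer lie in $[-B,B]$. In the next layer, zero is the correct value of each hidden neuron that is not live,
and rounding changes any other neuron by at most $B/Q=\delta/2$. Thus $|H^*(x)-\frac14T(2x)|<\frac18$ for all $x\in\{\pm\frac12\}^d$,
and $H^*$ determines $T$.

By~\eqref{eq:live}, $H^*$ is described by $O(S\log(SdQ))$ bits. For $S\le ck^2n^2/\log(knQ)$ and small $c$, there are fewer such
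descriptions than the $2^{k^2n^2}$ tables. Take $F=F_T$ for a table that is missed.

\smallskip
\emph{Depth.}
For a neuron $v$, viewed as a function of the input, let $\Delta(v):=\sum_j|v(\mathbf e_j/2)-v(0)|$. A hidden neuron that is not live has
$\Delta(v)=0$. By~\eqref{eq:live}, $\Delta(v)\le B$ in the first layer, and the largest value of $\Delta$ grows by a factor of at most $Q$
in each further hidden layer. At the output, $\Delta\ge d/2$. So the output row satisfies $\|A_k\|_1\,BQ^{k-2}\ge d/2$, that is,
\[
\delta\|A_k\|_1\ge d/Q^{k-1}.
\]
On any input, errors in the last hidden layer can shift the output by any amount of absolute value at most $\delta\|A_k\|_1$.

\smallskip
\emph{Biases.}
Let $k$ be the depth of $H$, and put $q:=\lceil B/\delta\rceil$. If $k-1<2q$, then $k-1\le Q+1$. By the previous item, every number
within $2$ of $H(x)$ is accepted, and we are done.

Otherwise, given an input $x$ and a target $z\in[-1,1]$, let $x':=(z,\dots,z)$. Write $y_i(\cdot)$ for layer $i$ of exact inference.
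The prover lets the computation on $x$ decay to zero and then grows the computation on $x'$:
\[
\widehat y_i:=
\begin{cases}
(1-i/q)\,y_i(x) & \text{if }0\le i\le q,\\
(i/q-1)\,y_i(x') & \text{if }q\le i\le2q,\\
y_i(x') & \text{if }2q\le i\le k.
\end{cases}
\]
Without biases, $f_i(\lambda y)=\lambda f_i(y)$ for $\lambda\ge0$. So each of the first $2q$ layers, all of which are hidden, has error at most
$B/q\le\delta$, and the others have none. The output is $H(x')=z$.
\hfill$\square$

\begin{remark}[Comparison with Theorem~\ref{thm:compile}]
Take $B$ and $\delta$ to be constants, with $\delta$ small. Item~1 shows that both error terms are necessary. Item~2 shows that the size
$k^2n^2$ is optimal up to a power of $L$ for $\log n\le k\le2^n$. For the depth, consider $\min(1,\sum_j\relu(4x_j-1))$, which has a network
of depth $3$ and width $d$ and vanishes on $[-\frac14,\frac14]^d$. By item~3, applied at $x=0$, an equivalent network with the composition
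property has depth $\Omega(\log d)$. We do not know whether a logarithmic factor in depth is needed when $k$ is large.
\end{remark}

\section{Takeaway}
For ReLU networks with biases, any steering beyond a perturbation of the input and the output is a property of the representation. It can be
removed by one fixed transformation, which preserves the function exactly and does not need to detect tampering. A protocol that relies on this
must ensure that the committed network really is an output of the transformation.

The repair has an unavoidable cost. A network of depth $k$ can depend on $\Omega(k)$ bits of each weight while computing a $1$-Lipschitz function.
In the worst case, any equivalent network that can be checked layer by layer at fixed precision must be larger by a factor of $k$, up to logarithms.

\end{document}
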